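# Bounds and Limit Laws for Weighted Empirical Distribution Functions of Random Kronecker Sequences

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $\alpha$ be uniformly distributed on $(0,1)^d$, $d\in\mathbb N$, and let $X_k=(\{k\alpha_1\},\dots,\{k\alpha_d\})$, $k\in\mathbb N$, be its Kronecker sequence. Every $X_k$ is uniform on the cube, but the first term determines all the others. Put

$$\hat F_n(t)=n^{-1}\#\{k\le n: X_k\in(0,t_1]\times\dots\times(0,t_d]\},\qquad t\in(0,1)^d.\tag{1.1}$$

For a vector $y$ of any dimension, $|y|$ denotes the product of the absolute values of its components. We study

$$\|V_{n,\nu}\|=\sup_{0<|t|<1}\frac{n^\nu|\hat F_n(t)-|t||}{(|t|(1-|t|))^{1-\nu}},\qquad 0\le\nu<1.\tag{1.2}$$

For *independent* uniform vectors and $\nu\le\frac12$, Einmahl and Mason (1985) proved the following extension of results of Csáki (1975) and Mason (1981). If $na_n\downarrow$, then $\limsup(na_n)^{1-\nu}\|V_{n,\nu}\|$ is almost surely $0$ or $\infty$ according as

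$$\sum_n a_n\Big(\log\frac1{a_n}\Big)^{d-1}\tag{1.3}$$

converges or diverges.

The same series occurs twice in number theory. By Gallagher (1962), it decides whether $\prod_j\operatorname{dist}(n\alpha_j,\mathbb Z)<a_n$ infinitely often. By Beck (1994), when $1/(na_n)=(\log n)^d\varphi(\log\log n)$ with $\varphi$ increasing, it decides whether the discrepancy of the Kronecker sequence (the unweighted case $\nu=1$) is $O(1/(na_n))$. So it is natural to ask whether the Einmahl–Mason criterion holds for the Kronecker sequence.

We show that, for $na_n\downarrow$, it holds unchanged when $0\le\nu\le\frac12$, and with the exponent $\nu$ in place of $1-\nu$ when $\frac12<\nu<1$. For $d\ge2$ we also find the limit distribution. Below $\nu=\frac12$ the supremum is produced by a single observation. Above $\frac12$ it is produced by a single family of parallel hyperplanes near which all observations lie. For the standardized process, $\nu=\frac12$, both effects contribute, and they are asymptotically independent.

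We know of no earlier work on (1.2) for this sequence. The closest results are the following. Chow and Technau (2024) relate a smoothed, unweighted discrepancy to approximation in the dual lattice, and bound the number of points in boxes of large volume. Dolgopyat and Fayad (2020) obtain a Cauchy law for the discrepancy in one randomly deformed box from a Poisson theorem for the dual lattice. We borrow their division into cells and their grouping of the multiples of a primitive frequency. Björklund and Gorodnik (2022) prove a limit law for Gallagher's minimum taken over a sparse set of box shapes. Here we need all shapes, all volumes, and the lattice jointly with its dual. The intermediate volumes are handled by a maximum principle, Inequality 1.

## 2. Main Results

Throughout, $m=d+1$ and $\kappa=\max(\nu,1-\nu)$. All proofs are in Section 3.

**Theorem 1.** *Let $d\in\mathbb N$, $0\le\nu<1$, $a_n>0$ and $na_n\downarrow$.*

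*(i) If the series (1.3) diverges, then*
$$\limsup_{n\to\infty}(na_n)^\kappa\|V_{n,\nu}\|=\infty\quad\text{a.s.}\tag{2.1}$$

*(ii) If it converges, then*
$$\lim_{n\to\infty}(na_n)^\kappa\|V_{n,\nu}\|=0\quad\text{a.s.}\tag{2.2}$$

To state the limit law, define for $y\in(\mathbb R\setminus\{0\})^m$

$$\Psi(y)=2\sum_{l=1}^\infty\cos\big(\pi l(y_1+\dots+y_m)\big)\prod_{j=1}^m\frac{\sin\pi ly_j}{\pi ly_j}.$$

For $\frac12\le\nu<1$, $\sigma\in\{-1,1\}^d$ and $z>0$ put

$$M_\sigma(z)=\sup\{|y|\,|\Psi(y)|^{1/\nu}:\ y_m=z,\ \sigma_jy_j>0\text{ for }j\le d\},\qquad \gamma_{d,\nu}=\sum_\sigma\int_0^\infty M_\sigma(z)\frac{dz}z.$$

**Theorem 2.** *Let $d\ge2$ and $0\le\nu<1$. For every $x>0$,*

$$\lim_{n\to\infty}P\big(\|V_{n,\nu}\|^{1/\kappa}\le x(\log n)^{d-1}\big)=\exp\Big(-\frac{c_{d,\nu}}{(d-1)!\,\zeta(d+1)\,x}\Big),\tag{2.3}$$

*where $c_{d,\nu}\in(0,\infty)$ is given by*

$$c_{d,\nu}=\begin{cases}1,&\nu<\frac12,\\ 1+\gamma_{d,1/2},&\nu=\frac12,\\ \gamma_{d,\nu},&\nu>\frac12.\end{cases}$$

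**Corollary 1.** *For $d\in\mathbb N$ and $0\le\nu<1$,*
$$\limsup_{n\to\infty}\frac{\log\|V_{n,\nu}\|}{\log\log n}=d\max(\nu,1-\nu)\quad\text{a.s.}\tag{2.4}$$

For independent vectors and $\nu=\frac12$, (2.3) holds with $c_{d,\nu}/\zeta(d+1)$ replaced by $1$; see Einmahl (1996). By the next result, the standardized statistic of the planar Kronecker sequence is in the limit stochastically *larger* than that of independent points, although its discrepancy is far smaller.

**Corollary 2.** $c_{2,1/2}\ge\frac{41}{30}>\zeta(3)$.

Our last result concerns the largest empty quadrant, whose volume is $e_n=\sup\{|t|:\hat F_n(t)=0\}$.

**Corollary 3.** *If $d\in\mathbb N$, $a_n>0$ and $na_n\downarrow$, then $\limsup n^2a_ne_n$ is almost surely $0$ or $\infty$ according as (1.3) converges or diverges. If $d\ge2$, then for $x>0$*

$$\lim_{n\to\infty}P\big(ne_n\le x(\log n)^{d-1}\big)=\exp\Big(-\frac1{(d+1)\,d^d\,(d-1)!\,\zeta(d+1)\,x}\Big).\tag{2.5}$$

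## 3. Proofs

We begin with notation and three inequalities. We write $\|y\|$ for the maximum norm and $by$ for the componentwise product. Implied constants may depend on $d$, $\nu$ and on data that are held fixed. We discard the null set on which $1,\alpha_1,\dots,\alpha_d$ are rationally dependent.

Consider the unimodular lattice and its dual

$$\Lambda=\{(p+k\alpha,k):p\in\mathbb Z^d,\ k\in\mathbb Z\},\qquad\Lambda^*=\{(h,\eta):h\in\mathbb Z^d,\ \eta\in\mathbb Z-h\cdot\alpha\}.$$

For fixed $k\ne0$, the mean measure of the points $p+k\alpha$ is Lebesgue measure. The same is true of the numbers $\eta$ for fixed $h\neq0$. All first moment estimates below use this.

For an axis-parallel box $B\subset\mathbb R^m$ let $D(B)=\#(\Lambda\cap B)-\operatorname{vol}B$. The box $B_t=\prod_j(0,t_j]\times(0,n]$ has volume $V=n|t|$, and the quotient in (1.2) equals $|D(B_t)|/(V(1-|t|))^{1-\nu}$.

If $\Gamma\subset\mathbb R^r$ is a lattice with successive minima $\lambda_1,\dots,\lambda_r$, then

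$$\#\{v\in\Gamma:\|v\|<s\}\asymp\prod_{i=1}^r\max\Big(1,\frac s{\lambda_i}\Big)\asymp\frac{s^r}{\operatorname{covol}\Gamma}\,\#\{\xi\in\Gamma^*:\|\xi\|<1/s\}.\tag{3.1}$$

The first relation follows by using a reduced basis. The second follows from the theorems of Minkowski and Mahler, $\prod\lambda_i\asymp\operatorname{covol}\Gamma$ and $\lambda_i(\Gamma)\lambda_{r+1-i}(\Gamma^*)\asymp1$; see Cassels (1959, Chapter VIII). In particular, the logarithm of the count is within $O(1)$ of a convex function of $\log s$.

For $b\in(0,\infty)^m$ put $N(b)=\#\{v\in\Lambda:|v_j|<b_j\text{ for all }j\}$. By (3.1), changing the $b_j$ by bounded factors changes $N(b)$ by a bounded factor. We call $b$ a *size* if $b_1,\dots,b_d\le1$. A vector is *dyadic* if its components are powers of $2$. Finally, put

$$\chi(y)=\int_{[0,1]^m}e^{-2\pi iy\cdot u}du,\qquad\omega(y)=\prod_{j=1}^m\min(1,|y_j|^{-1}),\qquad S(b,H)=\sum_{\xi\in\Lambda^*,\ 0<\|b\xi\|\le H}\omega(b\xi).$$

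Then $|\chi|\le\omega$, $\Psi(y)=\sum_{l\ne0}\chi(ly)$, and $S(b,H)$ is nonincreasing in each $b_j$.

**Inequality 1.** *Let $0<\varepsilon\le\frac12$, and let $b$ be a size with $\varepsilon\le|b|\le1/\varepsilon$. There is a size $b'$ with $|b'|\in\{\varepsilon,1/\varepsilon\}$ and $\varepsilon^{2m}\le b'_j/b_j\le\varepsilon^{-2m}$ for all $j$, such that*
$$N(b)^2/|b|\ll N(b')^2/|b'|.$$

The second inequality is a local version of the Erdős–Turán–Koksma inequality.

**Inequality 2.** *Let $b$ be a size and $H\ge1$. For every box $B$ with side lengths $b_j$,*

$$\frac{|D(B)|}{|b|}\ll\frac1H+S(b,H),\qquad\text{and}\qquad ES(b,H)\ll\frac{(\log2H)^m}{|b|}.\tag{3.2}$$

*If $B=\prod_j(0,b_j]$, then, with both sums over $y\in b\Lambda^*$, $0<\|y\|\le H$,*

$$\Big|\frac{D(B)}{|b|}-\sum\chi(y)\Big|\ll\frac1H+\sum\min\Big(\frac1H,\omega(y)\Big).\tag{3.3}$$

**Inequality 3.** *There is a constant $C=C(d,\nu)$ such that, for $2\le n_1\le n_2$ and $1/n_1\le\varepsilon\le\frac12$,*

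$$P\Big(\max_{n_1\le n\le n_2}\|V_{n,\nu}\|>C\varepsilon^{-\kappa}\Big)\ll\varepsilon\,\log\Big(\frac{n_2}{n_1\varepsilon}\Big)(\log n_2)^{d-1}.\tag{3.4}$$

*If $d\ge2$, $0<\tau\le\frac12$, and the supremum in (1.2) is restricted to $\|t\|\ge\tau$, then one factor $\log n_2$ may be replaced by $\log(1/(\tau\varepsilon))$.*

*Proof of Inequality 1.* Let $J=\{j\le d:b_j=1\}$. Let $b(s)$ arise from $b$ by multiplying all components outside $J$, including the last, by $e^s$. Deleting the coordinates in $J$ maps $\Lambda$ onto a lattice in $\mathbb R^{m-\#J}$. Each point of that lattice has between $1$ and $2^d$ preimages with $|v_j|<1$ for $j\in J$. By (3.1), $\log\big(N(b(s))^2/|b(s)|\big)$ is therefore within $O(1)$ of a convex function of $s$.

The $s$ for which $b(s)$ is a size with $\varepsilon\le|b(s)|\le1/\varepsilon$ form a compact interval. It contains $0$ and has length at most $2\log(1/\varepsilon)$. At one of its endpoints the quotient is at least a constant multiple of its value at $0$. At that endpoint either $|b(s)|\in\{\varepsilon,1/\varepsilon\}$, and we stop, or $J$ has grown, and we repeat the argument. There are at most $m$ steps. Q.E.D.

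*Proof of Inequality 2.* We use Selberg's functions; see Vaaler (1985). These are continuous functions $f^-\le1_{(0,1)}\le1_{[0,1]}\le f^+$, of order $u^{-2}$ at infinity, at $L^1$-distance $1/H$ from $1_{[0,1]}$, whose Fourier transforms vanish outside $[-H,H]$. Hence $|\hat f^\pm(y)|\ll\min(1,|y|^{-1})$. The functions

$$\phi^+(u)=\prod_jf^+(u_j),\qquad\phi^-(u)=\phi^+(u)-\sum_j(f^+-f^-)(u_j)\prod_{i\ne j}f^+(u_i)$$

satisfy $\phi^-\le1_{(0,1)^m}\le1_{[0,1]^m}\le\phi^+$ and $|\hat\phi^\pm-\chi|\ll\min(1/H,\omega)$. Rescale them to $B$ and apply Poisson summation over $\Lambda$. This gives (3.3) and the first part of (3.2).

For each $h$, the expected sum of $\min(1,|b_m\eta|^{-1})$ over $0<|b_m\eta|\le H$ is $\ll(\log2H)/b_m$. For $h=0$ this follows by comparison with an integral. Since $b_j\le1$, the sum of $\min(1,|b_jh_j|^{-1})$ over $|h_j|\le H/b_j$ is $\ll(\log2H)/b_j$. Multiplying these bounds completes the proof. Q.E.D.

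*Proof of Inequality 3.* We may assume that $\varepsilon$ is a power of $2$. For the first assertion put $\tau=0$. Let $\mathcal B$ be the set of dyadic sizes with

$$\varepsilon^{3m}n_1\le b_m\le\varepsilon^{-3m}n_2,\qquad\max_{j\le d}b_j\ge\varepsilon^{3m}\tau.$$

Call $b\in\mathcal B$ *bad* if either

- $|b|=\varepsilon$ and $N(b)>1$, or
- $|b|=2^i/\varepsilon$ with $i\ge-m$, and $S(b,2^{i+m})>2^{-i\nu}$.

The first event has probability at most $2^d\varepsilon$, because a nonzero point counted by $N(b)$ has $k\ne0$. By (3.2) and Markov's inequality, the second has probability $\ll\varepsilon(i+m+1)^m2^{-i(1-\nu)}$, which is summable in $i$.

There are $O(\log(n_2/(n_1\varepsilon)))$ choices of $b_m$. Given $b_m$ and one of the above volumes, the nonnegative integers $-\log_2b_j$, $j\le d$, have a prescribed sum of order at most $\log n_2$. If $\tau>0$, one of them is $O(\log(1/(\tau\varepsilon)))$. So the probability that some $b$ is bad satisfies the asserted bounds. Assume from now on that none is bad.

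Let $n_1\le n\le n_2$ and $B=I_1\times\dots\times I_d\times(0,n]$, where $I_j$ is an interval with endpoint $0$ and length $c_j\le1$, and $\max c_j\ge\tau$. Write $c=(c_1,\dots,c_d,n)$ and $V=|c|$. We claim that

$$|D(B)|\ll\varepsilon^{-\kappa}V^{1-\nu}.\tag{3.5}$$

If $V\ge1/\varepsilon$, round $c$ down to a dyadic size. Then (3.2) and the monotonicity of $S$ give $|D(B)|\ll V(V\varepsilon)^{-\nu}$, which implies (3.5). In the same way (3.2) gives $N(b)\ll1/\varepsilon$ for all $b\in\mathcal B$ with $|b|=1/\varepsilon$.

If $\varepsilon\le V\le1/\varepsilon$, apply Inequality 1 to $c$. Round $b'_1,\dots,b'_d$ down to powers of $2$, and adjust $b'_m$ so as to preserve the volume. The resulting $b$ belongs to $\mathcal B$, and $N(b)^2/|b|\ll1/\varepsilon$ for both possible volumes. Hence $\#(\Lambda\cap B)\le N(2c)\ll(V/\varepsilon)^{1/2}$. Now (3.5) follows from

$$V\le(V/\varepsilon)^{1/2}\le\varepsilon^{-\kappa}V^{1-\nu},\qquad\varepsilon\le V\le1/\varepsilon.\tag{3.6}$$

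If $4^{-m}\varepsilon\le V<\varepsilon$, lengthen the $I_j$ until the volume is $\varepsilon$. The preceding case gives $|D(B)|\ll1\ll(V/\varepsilon)^{1-\nu}$.

If $V<4^{-m}\varepsilon$, lengthen the $I_j$ until the volume is $4^{-m}\varepsilon$. Let $b_j$ be the smaller of $1$ and the first power of $2$ exceeding the new $c_j$, and let $b_m=\varepsilon/(b_1\cdots b_d)$. Then $b\in\mathcal B$, and $N(b)=1$ shows that $\Lambda\cap B$ is empty. Thus $|D(B)|=V\le V^{1-\nu}$, and (3.5) is proved.

For $|t|\le\frac12$ we apply (3.5) to $B_t$. For $|t|>\frac12$, periodicity gives $D(B_t)=-\sum_{j\le d}D(C_j)$, where

$$C_j=\prod_{i<j}(0,t_i]\times(t_j-1,0]\times(0,1]^{d-j}\times(0,n].$$

Each $C_j$ is covered by (3.5) and has volume at most $n(1-|t|)$. Q.E.D.

*Proof of Theorem 1.* Write $\varepsilon(n)=na_n$. Since $a_n\le a_1/n$, and the terms with $a_n<n^{-2}$ do not affect convergence, (1.3) converges if and only if $\sum a_n(\log n)^{d-1}$ does.

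(i) Gallagher's theorem states that, if $\psi$ is nonincreasing and $\sum\psi(n)(\log n)^{d-1}=\infty$, then almost surely $\prod_j\operatorname{dist}(n\alpha_j,\mathbb Z)<\psi(n)$ infinitely often. Apply it to $a_n/i$ for every $i\in\mathbb N$. It follows that almost surely one of the vectors $(\pm\alpha_1,\dots,\pm\alpha_d)$ satisfies

$$\liminf_{n\to\infty}|X_n|/a_n=0.\tag{3.7}$$

So (3.7) has positive probability. Since $\{2u\}\le2\{u\}$, it is preserved by the ergodic map $\alpha\mapsto2\alpha\bmod1$. Hence it has probability one. Taking $t=X_n$ along a subsequence realizing (3.7), we eventually have

$$(na_n)^{1-\nu}\|V_{n,\nu}\|\ge\tfrac12(a_n/|X_n|)^{1-\nu}.$$

This proves (2.1) for $\nu\le\frac12$.

For $\nu>\frac12$ we construct empty quadrants. Dyadic grouping gives

$$\sum_{h\in\mathbb N^d}\frac{\varepsilon(|h|^2)}{|h|}\gg\sum_ii^{d-1}\varepsilon(4^{i+d})=\infty.$$

We claim that for each $\delta>0$ there are almost surely infinitely many $h\in\mathbb N^d$ with

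$$\eta:=\{-h\cdot\alpha\}<\delta\,\varepsilon(|h|^2)/|h|;\tag{3.8}$$

compare Beck (1994, Lemma 4.3). For $d=1$ this is (3.7) for $-\alpha$ and the sequence $\varepsilon(h^2)/h$. For $d\ge2$ the series is at most $\zeta(d)$ times its subseries over primitive $h$. For primitive $h\in\mathbb N^d$ the variables $\eta$ are uniform and pairwise independent, so the Borel–Cantelli lemma gives the claim. Also $\eta\ge|h|^{-2}$ for all but finitely many $h$, almost surely.

For such $h$ let $t_j=1/(2mh_j)$ and $n=\lfloor1/(2m\eta)\rfloor\le|h|^2$. If $(u,k)\in\Lambda\cap B_t$, the integer $h\cdot u+\eta k$ would lie in $(0,\frac12]$. So $\hat F_n(t)=0$, while (3.8) gives $\varepsilon(n)n|t|\gg1/\delta$. Therefore

$$\limsup_{n\to\infty}n^2a_ne_n=\infty\quad\text{a.s.}\tag{3.9}$$

Since $\|V_{n,\nu}\|\ge(ne_n)^\nu$, (2.1) follows.

(ii) Let $n_r=2^{2^r}$. By monotonicity,

$$\varepsilon(n_r)2^{rd}\ll\sum_{n_{r-1}<n\le n_r}a_n(\log n)^{d-1}.$$

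Fix $A>1$. For large $r$ apply (3.4) to the block $[n_r,n_{r+1}]$ with $\varepsilon=\max(A\varepsilon(n_r),1/n_r)$. The resulting probabilities are summable. Hence $\limsup\varepsilon(n)^\kappa\|V_{n,\nu}\|\le CA^{-\kappa}$ almost surely. Let $A\to\infty$. Q.E.D.

From now on $d\ge2$, unless stated otherwise. Let $\mu$ be the invariant probability measure on the space $\mathcal X$ of unimodular lattices in $\mathbb R^m$. It is preserved by duality. We use three mean value formulas, for Borel sets $\mathcal A,\mathcal A'\subset\mathbb R^m$.

(a) The mean number of primitive points of $\Gamma$ in $\mathcal A$ is $\operatorname{vol}\mathcal A/\zeta(m)$ (Siegel 1945).

(b) The mean number of linearly independent pairs of points of $\Gamma$ in $\mathcal A\times\mathcal A'$ is $\operatorname{vol}\mathcal A\operatorname{vol}\mathcal A'$ (Rogers 1955).

(c) If $\mathcal A,\mathcal A'\subset\{y_m>0\}$, the mean of $\#(\Gamma\cap\mathcal A)\,\#(\Gamma^*\cap\mathcal A')$ is at most

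$$\frac{\zeta(m-1)}{\zeta(m)}\int_{\mathcal A'}\sum_{l\in\mathbb Z}\operatorname{vol}_d\Big\{u:\Big(u,\frac{l-h\cdot u}\eta\Big)\in\mathcal A\Big\}\frac{dh\,d\eta}\eta.$$

This is Theorem 1.1 of Strömbergsson and Södergren (2022) with $k_1=k_2=1$, each weight being replaced by the largest one. If $\mathcal A=\mathcal A_0\times(0,1]$, at most $1+\eta$ values of $l$ count for each $u$. So the mean is $\ll(1+A)\operatorname{vol}\mathcal A\operatorname{vol}\mathcal A'$ when $\mathcal A'\subset\{y_m\ge1/A\}$.

For $w\in\mathbb R^d$ let $g_w=\operatorname{diag}(e^{w_1},\dots,e^{w_d},e^{-w_1-\dots-w_d})$. For a Borel set $\mathcal E\subset\mathcal X$, let $\partial_\theta\mathcal E$ consist of those $\Gamma$ for which $\{g\Gamma:g\in SL_m(\mathbb R),\ \|g-I\|<\theta\}$ meets both $\mathcal E$ and its complement.

**Inequality 4.** *For each $r\in\mathbb N$ there are $C_r,\delta_r>0$ with the following property. If all components and all mutual distances of $w^1,\dots,w^r$ are at least $\Delta>0$, then for small $\theta>0$*

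$$\big|P(g_{w^i}\Lambda\in\mathcal E\text{ for all }i\le r)-\mu(\mathcal E)^r\big|\ll_r\mu(\partial_\theta\mathcal E)+\theta+\theta^{-C_r}e^{-\delta_r\Delta}.$$

*Proof of Inequality 4.* Björklund and Gorodnik (2021, Theorem 1.1) prove that for $\phi_i\in C_c^\infty(\mathcal X)$

$$E\prod_{i\le r}\phi_i(g_{w^i}\Lambda)=\prod_{i\le r}\int\phi_i\,d\mu+O_r\Big(e^{-\delta_r\Delta}\prod_{i\le r}\|\phi_i\|_{C^k}\Big),$$

with $k$ depending only on $r$ and $d$. For a small constant $c$, convolve the indicator of $\{\Gamma\in\mathcal E\setminus\partial_{2c\theta}\mathcal E:\lambda_1(\Gamma)\ge\theta\}$ with a smooth probability density of radius $c\theta$ on the group. Call the result $\phi^-$, and let $1-\phi^+$ be the corresponding function for the complement of $\mathcal E$. Then $0\le\phi^-\le1_{\mathcal E}\le\phi^+\le1$, and the norms are $\theta^{-O(1)}$. By (a), $\int(\phi^+-\phi^-)d\mu\ll\mu(\partial_\theta\mathcal E)+\theta$. Apply the cited theorem to $\phi^-$ and, after expanding the product, to $1-\phi^+$. Q.E.D.

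For the rest of the paper put

$$L=\log n,\qquad\varepsilon=L^{1-d},\qquad\tau=e^{-\sqrt L},\qquad Y_n=n\min_{k\le n}|X_k|.$$

Let $\Xi$ be the set of primitive $\xi=(h,\eta)\in\Lambda^*$ with $|h|\ne0$ and $\eta>0$. For a family $f=(f_\sigma)$ of nonnegative Borel functions on $(0,\infty)$, put

$$Z_n(f)=\sup_{\xi\in\Xi}\frac{f_{\operatorname{sgn}h}(n\eta)}{|\xi|},\qquad I(f)=\sum_\sigma\int_0^\infty f_\sigma(z)\frac{dz}z.$$

**Lemma.** *If $x\ge0$, $f_\sigma(z)\ll z$ and $I(f)<\infty$, then*

$$P\big(Y_n\ge x\varepsilon,\ Z_n(f)\le1/\varepsilon\big)\to e^{-\beta},\qquad\beta=\frac{x+I(f)}{(d-1)!\,\zeta(m)}.$$

*Moreover, with probability tending to one, the minimum defining $Y_n$ is attained at a point with $\|X_k\|\le\tau$.*

*Proof of the Lemma.* We use the elementary divisor estimate

$$\#\{h\in\mathbb N^d:|h|<T\}=\frac{T(\log^+T)^{d-1}}{(d-1)!}+O(TL^{d-2}),\qquad0\le T\le n.$$

Take $T=\varepsilon nf_\sigma(z)/z$ and integrate with respect to $d\eta=dz/n$. For two families $f,\tilde f$, this shows that the events $\{Z_n(f)>1/\varepsilon\}$ and $\{Z_n(\tilde f)>1/\varepsilon\}$ differ by an event of probability $O_d(I(|f-\tilde f|))+o(1)$. We may therefore assume that the $f_\sigma$ are step functions, bounded by some $A$ and supported in $[1/A,A]$.

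We also need two boundary estimates. There are $O(\varepsilon nL^{d-3/2})$ vectors $h$ with $0<|h|\le A^2\varepsilon n$ and $\min|h_j|\le\tau^{-2}$. Hence, for every fixed $A$,

$$P\big(\exists\,\xi\in\Xi:\ n\eta\in[1/A,A],\ |\xi|\le A\varepsilon,\ \min_j|h_j|\le\tau^{-2}\big)\ll L^{-1/2}.\tag{3.10}$$

Next, a product of $r$ independent uniform variables has density $(\log1/a)^{r-1}/(r-1)!$. Integrating with $r=d-1$ gives

$$n\operatorname{vol}\Big\{u\in(0,1)^d:\ n|u|<x\varepsilon,\text{ and }\max_{j<d}u_j>\frac\tau e\text{ or }u_1\cdots u_{d-1}<\frac1{\tau n}\Big\}\ll L^{-1/2}.\tag{3.11}$$

Now define

$$\begin{aligned}
W&=\{w\in\mathbb Z^{d-1}\times\mathbb R:\ \textstyle\sum_jw_j=L,\ \min_jw_j\ge\sqrt L\},\\
\mathcal P&=\{y:\ e^{-1}<y_j\le1\ (j<d),\ \ 0<y_1\cdots y_d<x\varepsilon,\ \ 0<y_m\le1\},\\
\mathcal Q&=\{y:\ e^{-1}<|y_j|\le1\ (j<d),\ \ y_m>0,\ \ 0<|y|<\varepsilon f_{\operatorname{sgn}(y_1,\dots,y_d)}(y_m)\}.
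\end{aligned}$$

Then $\#W\sim1/((d-1)!\,\varepsilon)$, $\operatorname{vol}\mathcal P=x\varepsilon$ and $\operatorname{vol}\mathcal Q=I(f)\varepsilon$. Let $T(\Gamma)$ be the number of primitive points of $\Gamma$ in $\mathcal P$ plus the number of primitive points of $\Gamma^*$ in $\mathcal Q$. Put $\mathcal E=\{T>0\}$ and $A_w=\{g_w\Lambda\in\mathcal E\}$.

For large $n$, each $A_w$ with $w\in W$ implies $Y_n<x\varepsilon$ or $Z_n(f)>1/\varepsilon$. Conversely, suppose that $Y_n<x\varepsilon$. The minimizing vector $(X_k,k)$ is primitive, and exactly one $w\in\mathbb Z^{d-1}\times\mathbb R$ with sum $L$ has $g_w(X_k,k)\in\mathcal P$. If $w\notin W$, then $X_k$ lies in the set in (3.11). If $w\in W$, then $\|X_k\|\le\tau$. Likewise, a vector $\xi$ responsible for $Z_n(f)>1/\varepsilon$ has $g_w^{-1}\xi\in\mathcal Q$ for one such $w$, and $w\notin W$ forces $\min|h_j|\le1/\tau$.

By (3.10) and (3.11), it is thus enough to show that $J=\sum_{w\in W}1_{A_w}$ is asymptotically Poisson with mean $\beta$. The last assertion of the Lemma then follows by taking $f=0$ and letting $x\to\infty$.

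Distinct primitive vectors with positive last component are linearly independent. Let $g=g_{w'}g_w^{-1}$ with $w\ne w'$ in $W$. Its last diagonal entry is $1$, and $\mathcal P\cap g^{-1}\mathcal P=\mathcal Q\cap g\mathcal Q=\emptyset$. So (b) and (c) show that $T(\Gamma)(T(\Gamma)-1)$ and $T(\Gamma)T(g\Gamma)$ have mean $O(\varepsilon^2)$. Together with (a), this yields

$$\mu(\mathcal E)=\frac{x+I(f)}{\zeta(m)}\,\varepsilon+O(\varepsilon^2),\qquad\mu(\mathcal E\cap g^{-1}\mathcal E)\ll\varepsilon^2.\tag{3.12}$$

The sets $\mathcal P$ and $\mathcal Q$ are uniformly bounded, and their boundaries lie in a bounded number of uniformly Lipschitz graphs. Hence (a) gives $\mu(\partial_\theta\mathcal E)\ll\theta$.

Let $R=(\log L)^3$, and call a subset of $W$ *separated* if its mutual distances exceed $R$. Let $G_r$ count the separated $r$-element subsets all of whose events $A_w$ occur. The proportion of $r$-element subsets that are separated tends to one. So (3.12) and Inequality 4 with $\theta=e^{-(\log L)^2}$ give

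$$EG_r\to\beta^r/r!,\qquad r\in\mathbb N.\tag{3.13}$$

If $0<\|w-w'\|\le R$, then $\mu(\partial_\theta(\mathcal E\cap g^{-1}\mathcal E))\ll e^{2R}\theta$. Apply Inequality 4 to this intersection, with $r=1$, $\theta=e^{-3R}$ and $\Delta=\sqrt L$. It gives $P(A_w\cap A_{w'})\ll\varepsilon^2$. The event $F$ that some such pair occurs therefore has probability $O(R^d\varepsilon)$.

Let $J'$ be the largest cardinality of a separated set all of whose events occur. Then $\binom{J'}r\le G_r$, so every moment of $J'$ is bounded. Also $J\ll R^dJ'$. Since $\binom Jr=G_r$ outside $F$, the Cauchy–Schwarz inequality gives

$$E\Big|\binom Jr-G_r\Big|\le E(J^r1_F)\ll R^{dr}(R^d\varepsilon)^{1/2}\to0.$$

By (3.13), the factorial moments of $J$ converge to those of the Poisson law with mean $\beta$. Q.E.D.

*Proof of Theorem 2.* We first check that the Lemma applies to $M=(M_\sigma)$ when $\nu\ge\frac12$. Let $p_y$ be the continuous density of $y\cdot U$, where $U$ is uniform on $[0,1]^m$. Poisson summation gives

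$$1+\Psi(y)=\sum_{k\in\mathbb Z}p_y(k).\tag{3.14}$$

The periodization of the uniform density on an interval of length $a$ is within $1/a$ of $1$, and convolution preserves this. Hence $|\Psi(y)|\le1/\|y\|$. With $y'=(y_1,\dots,y_d)$, the series for $\Psi$ also gives $|\Psi(y)|\ll\min(1/|y|,1/|y'|)$. In particular $|\Psi(y)|\ll\min(|y'|^{-1},|y'|^{-1/d})$. Since $1<1/\nu\le d$, these bounds imply

$$M_\sigma(z)\ll\min(z,z^{1-1/\nu}).$$

So $\gamma_{d,\nu}=I(M)$ is finite. It is positive because, by (3.14), $\Psi(y)=-1$ when all $y_j>0$ and $\sum y_j\le1$.

Apply the second part of Inequality 3 with $n_1=n_2=n$ and with $\varepsilon L^{1/4}$ in place of $\varepsilon$. Outside an event of probability $O(L^{-1/4}\log L)$, the supremum over $\|t\|\ge\tau$ is $o(\varepsilon^{-\kappa})$. From now on we consider only $\|t\|\le\tau$. Then $1-|t|\to1$ uniformly, so it suffices to study

$$Q(t)=|D(B_t)|/V^{1-\nu},\qquad V=n|t|.$$

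Write $b=(t,n)$ and $\rho=\varepsilon^{1/m}$. In union bounds we round $t$ down to a dyadic vector. For each volume $V\gg\varepsilon$ there are $O(1/\varepsilon)$ dyadic $t$.

We make two preliminary observations. First, the lattice $\Gamma_t=V^{1/m}b^{-1}\Lambda$ equals $g_w\Lambda$, where $\min w_j\ge\sqrt L/2$ if $V\gg\varepsilon$ and $n$ is large. By (a) and (b), $\mu(\lambda_i<s)\ll s^{im}$ for $i=1,2$. Rounding $t$ changes the successive minima by bounded factors. Use Inequality 4 with $\theta=e^{-(\log L)^2}$ and a union bound over $O(\varepsilon^{-1}\log L)$ dyadic points. With probability tending to one,

$$\lambda_1\ge\rho^{13/12}\text{ and }\lambda_2>\rho^{2/3}\text{ for both }\Gamma_t\text{ and }\Gamma_t^*,\text{ whenever }\varepsilon\le V\le\varepsilon^{-2}.\tag{3.15}$$

We assume (3.15) below.

Second, let $1\le H<n$, and let $\mathcal Z\subset[-H,H]^m$ be a Borel set that is closed under decreasing the absolute values of the components. Then

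$$P\big(b\Lambda^*\text{ has a nonzero point in }\mathcal Z\big)\ll(\operatorname{vol}\mathcal Z+\tau H^d)/V.\tag{3.16}$$

Indeed, in the first moment the $h$ with $|h|\ne0$ contribute $1/V$ times a lower Riemann sum for $\operatorname{vol}\mathcal Z$. There are $O(\tau H^{d-1}/|t|)$ other relevant $h\neq0$, and each contributes at most $2H/n$.

Let $K\ge2^d$. We distinguish five ranges of $V$. In Ranges 3 and 4 the implied constants do not depend on $K$.

*Range 1: $V\le\varepsilon^{2/3}$.* Enlarge $t$ until $V=\varepsilon^{2/3}$ and use (3.15). This shows that the points of $\Lambda\cap B_t$ are $v,2v,\dots,qv$ for one vector $v$. If $q\ge1$, then $V\ge q^dY_n$, and hence $q/V^{1/2}\le Y_n^{-1/2}$.

For $\nu\le\frac12$ it follows that $q/V^{1-\nu}\le Y_n^{-\kappa}$, with equality when $t$ is the point at which $Y_n$ is attained. By the Lemma, that point belongs to the present range with probability tending to one. In that case

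$$\sup_{\text{Range 1}}Q(t)=Y_n^{-\kappa}+O(1).\tag{3.17}$$

For $\nu>\frac12$ the supremum is at most $Y_n^{-1/2}+1=o_P(\varepsilon^{-\kappa})$.

*Range 2: $\varepsilon^{2/3}\le V\le\varepsilon^{-2/3}$.* Consider $s^{-m}(\#\{v\in\Gamma_t:\|v\|<s\})^2$. By (3.1) and (3.15), at both $s=\rho^{2/3}$ and $s=\rho^{-2/3}$ it is

$$\ll\rho^{-5/6-2m/3}\le\rho^{1/6}/\varepsilon,$$

since $m\ge3$. By convexity the same bound holds at $s=V^{1/m}$. Thus $|D(B_t)|=o((V/\varepsilon)^{1/2})$, and (3.6) gives $Q(t)=o(\varepsilon^{-\kappa})$ uniformly.

*Range 3: $\varepsilon^{-2/3}\le V\le1/(K\varepsilon)$.* Here $\lambda_2(b\Lambda^*)>1$ by (3.15). So (3.1) gives

$$|D(B_t)|\ll V\max\big(1,1/\lambda_1(b\Lambda^*)\big).$$

By (3.16) with $H=1$, the event $\lambda_1(b\Lambda^*)\le(V\varepsilon)^{2/5}$ has probability $\ll\varepsilon(V\varepsilon)^{1/5}$. The sum over dyadic $t$ is $O(K^{-1/5})$. Outside an event of that probability, $|D(B_t)|\ll(V/\varepsilon)^{1/2}(V\varepsilon)^{1/10}$ throughout the range. By (3.6), $Q(t)\ll K^{-1/10}\varepsilon^{-\kappa}$.

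*Range 4: $V\ge K/\varepsilon$.* Let $\nu'=(1+\nu)/2$. By (3.2),

$$P\big(S(b,V\varepsilon)>(V\varepsilon)^{-\nu'}\big)\ll\varepsilon(V\varepsilon)^{\nu'-1}(\log2V\varepsilon)^m.$$

The sum over dyadic $t$ tends to zero as $K\to\infty$, uniformly in $n$. Outside these events, (3.2) gives $Q(t)\ll K^{\nu-\nu'}\varepsilon^{-\nu}$ throughout the range.

*Range 5: $1/(K\varepsilon)\le V\le K/\varepsilon$.* Fix $K$ and let $H=\log L$. By (3.15), $\lambda_2(b\Lambda^*)\gg\rho^{-1/3}$, which exceeds $H$ for large $n$. So the nonzero points of $b\Lambda^*$ of norm at most $H$, if there are any, are multiples of one primitive vector $y=b\xi$ with $y_m>0$.

Let $\mathcal Z$ consist of the points of $[-H,H]^m$ that have a zero component, or whose two largest absolute components have product at most $H^{-1/2}$. Since $m\ge3$,

$$\operatorname{vol}\mathcal Z\ll\int_0^\infty\min(a,H^{-1/2}/a)^{m-1}da\ll H^{-m/4}.$$

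By (3.16), with probability tending to one, $y\notin\mathcal Z$ for every $t$ in the range. Then $\xi\in\Xi$ and $\omega(ly)\le H^{1/2}/l^2$, so

$$\sum_{l\ne0}\min(1/H,\omega(ly))\ll H^{-1/4}.$$

This also bounds the terms of $\Psi(y)$ with $\|ly\|>H$, because for them $\omega(ly)<1/H$. Hence (3.3) gives, uniformly in the range,

$$D(B_t)/V=\Psi(y)+O(H^{-1/4}),\tag{3.18}$$

where $\Psi(y)$ is read as $0$ if there is no such $y$.

If $\nu<\frac12$, then $Q(t)\ll\varepsilon^{-\nu}H^{1/2}=o(\varepsilon^{-\kappa})$. If $\nu\ge\frac12$, we use $V=|y|/|\xi|$ and obtain

$$Q(t)=\Big(\frac{|y|\,|\Psi(y)|^{1/\nu}}{|\xi|}\Big)^\nu+o(\varepsilon^{-\nu})\le Z_n(M)^\nu+o(\varepsilon^{-\nu}).\tag{3.19}$$

For a bound in the other direction, define $M^A$ as $M$, but with the supremum restricted to $1/A\le|y_j|\le A$ for all $j\le m$, and with $\sup\emptyset=0$. Suppose that $Z_n(M^A)>x/\varepsilon$. Choose $\xi=(h,\eta)\in\Xi$ and a corresponding $y$, with $y_m=n\eta$, such that $|y||\Psi(y)|^{1/\nu}/|\xi|>x/\varepsilon$. Put $t_j=y_j/h_j>0$, so that $y=b\xi$.

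By (3.10), $\|t\|\le\tau$ outside an event of probability $o(1)$. Also $V=|y|/|\xi|\gg1/\varepsilon$. By the Lemma, applied to a multiple of $1_{[1/A,A]}$, we have $V\le K/\varepsilon$ outside an event of probability $O_A(1/K)+o(1)$. So for large $K$ the point $t$ is in Range 5, and the equality in (3.19) gives

$$Q(t)\ge(x/\varepsilon)^\nu-o(\varepsilon^{-\nu}).\tag{3.20}$$

We now combine the ranges. Let $T_n$ be $1/Y_n$, $\max(1/Y_n,Z_n(M))$ or $Z_n(M)$ according as $\nu<\frac12$, $\nu=\frac12$ or $\nu>\frac12$. Define $T_n^A$ in the same way with $M^A$. Let $0<x'<x<x''$. Letting $n\to\infty$ and then $K\to\infty$ in the above estimates, we find

$$P\big(\|V_{n,\nu}\|>(x/\varepsilon)^\kappa,\ T_n\le x'/\varepsilon\big)\to0,\qquad P\big(\|V_{n,\nu}\|\le(x/\varepsilon)^\kappa,\ T_n^A>x''/\varepsilon\big)\to0.$$

By the Lemma, $P(T_n\le x'/\varepsilon)$ tends to the right side of (2.3) at $x'$. The same holds for $T_n^A$ at $x''$, with $I(M^A)$ in place of $\gamma_{d,\nu}$. By monotone convergence, $I(M^A)\uparrow\gamma_{d,\nu}$. Letting $A\to\infty$ and $x',x''\to x$ proves (2.3). Q.E.D.

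*Proof of Corollary 1.* For any $d\in\mathbb N$, use Theorem 1 with $na_n=(\log(n+1))^{-s}$. Part (i) applies for $s=d$, and part (ii) for every $s>d$. Q.E.D.

*Proof of Corollary 2.* Let $0<z<1$. We evaluate $\Psi$ by (3.14).

- At $y=(\frac{1-z}2,\frac{1-z}2,z)$ we have $\Psi=-1$, and at $y=(-\frac z2,-\frac z2,z)$ we have $\Psi=1/z-1$. Each gives $M_\sigma(z)/z\ge(1-z)^2/4$, whose integral is $\frac1{12}$.
- At $y=(\sqrt z-z,-\sqrt z,z)$ we have $\Psi=z^{-1/2}-1$. So for both mixed sign patterns $M_\sigma(z)/z\ge(1-\sqrt z)^3$, whose integral is $\frac1{10}$.

Hence $c_{2,1/2}\ge1+\frac16+\frac15=\frac{41}{30}$, while $\zeta(3)<1.21$. Q.E.D.

*Proof of Corollary 3.* The first assertion, for any $d\in\mathbb N$, follows from (3.9), Theorem 1(ii) and $ne_n\le\|V_{n,1/2}\|^2$.

For (2.5), let $0\le\delta\le\frac12$ and put

$$f_\sigma^\delta(z)=\sup\{|y|:\ y_m=z,\ \sigma_jy_j>0\text{ for }j\le d,\ \Psi(y)\le\delta-1\},$$

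with $\sup\emptyset=0$. Since $|\Psi(y)|\le1/\|y\|$, only $\|y\|\le2$ can occur, so $f_\sigma^\delta(z)\le2^dz1_{(0,2]}(z)$. By compactness and the continuity of $\Psi$, $f^\delta\downarrow f^0$ as $\delta\downarrow0$. Hence $I(f^\delta)\to I(f^0)$.

The density $p_y$ is positive in the interior of its support. So, by (3.14), for $y_m>0$ we have $\Psi(y)=-1$ exactly when all $y_j>0$ and $\sum y_j\le1$. Therefore $f^0_\sigma(z)=z((1-z)/d)^d1_{(0,1)}(z)$ for $\sigma=(1,\dots,1)$, and $f_\sigma^0=0$ otherwise. This gives

$$I(f^0)=\frac1{(d+1)d^d}.$$

Let $\xi\in\Xi$ have $h\in\mathbb N^d$ and $z=n\eta<1$. If $t_j<(1-z)/(dh_j)$ for all $j$, then $0<\xi\cdot v<1$ on $B_t$, so $\hat F_n(t)=0$. Thus $ne_n\ge Z_n(f^0)$.

Conversely, take $\nu=\frac12$ in the proof of Theorem 2. An empty quadrant with $V>x/\varepsilon$ has $Q(t)>(x/\varepsilon)^{1/2}$. By the estimates for $\|t\|\ge\tau$ and for Range 4, it lies in Range 5, outside an event whose probability is arbitrarily small for large $K$ and $n$. There (3.18) gives $\Psi(y)\le\delta-1$ for any fixed $\delta>0$, and hence $V=|y|/|\xi|\le Z_n(f^\delta)$. Apply the Lemma to $f^0/x$ and $f^\delta/x$, and let $\delta\downarrow0$. Q.E.D.
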